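# When Independent Caching Is Asymptotically Optimal: Retransmissions to an Isotropic Random Walker in a Poisson Small Cell Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic-geometry analyses of caching with retransmissions assume that the caches are filled independently, and that the user is either static or sees a new network in every slot. We remove both assumptions. In an interference-limited Poisson network with Rayleigh fading, a user has $n$ attempts to fetch a file. Between attempts it moves by i.i.d. isotropic steps, whose law is arbitrary and may depend on $n$. We compare the best independent placement with the best stationary placement of whole files, which may be spatially correlated and adapted to the station locations. Suppose the user connects to the closest station holding the file. Then the ratio of the two hit probabilities tends to one as $n\to\infty$, uniformly over library size, cache size and popularity, if and only if the user's displacement divided by $\sqrt{\log n}$ tends to infinity in probability. If the user connects to the closest station regardless of content, it suffices that the displacement tends to infinity in probability. Under these conditions the optimum is asymptotically a water-filling formula in the mean number of distinct stations reached. For station density $\lambda$ and a fixed step law with variance $\sigma^2\in(0,\infty)$ per coordinate, this number is asymptotic to $2\pi\lambda\sigma^2n/\log n$.

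**Index Terms**—Stochastic geometry, small cell caching, retransmissions, random walk, correlated placement, hit probability.

## I. Introduction

Storing popular files at small cell base stations (SCBSs) relieves the backhaul, but each SCBS holds only a small part of the library. The operator must therefore decide which files go where. The standard approach is *independent placement*: every SCBS draws its contents from the same distribution, and only the caching probabilities are optimized. This needs no coordination, but it lets neighboring SCBSs duplicate each other. We ask when that duplication has a cost for a user who keeps trying while it moves.

*Prior work.* Błaszczyszyn and Giovanidis [1] optimized independent placement for a single attempt. Krishnan, Afshang and Dhillon [2] allowed $n$ attempts. They treated a static user and an infinitely mobile user, who meets an independent network in each slot, and found that mobility favors more even caching. Wen et al. [3] added random discontinuous transmission for the same two extremes and left more general mobility to future work. Jarray and Giovanidis [4] modeled mobility through random link lifetimes. All of these papers use independent placement.

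A second line of work shows that coordination helps. For a single attempt, hard-core and soft-core placements can outperform independent placement [5], [6]. Finding the best uncoded placement on a general finite topology is NP-hard [7], and approximate solutions have been developed for Markov mobility [8]. To our knowledge, the optimum over all placements has not been determined for a user of finite mobility in a Poisson network, even asymptotically.

*Contributions.* We work in the network of [2], with a user that performs an isotropic random walk. This includes sampled Brownian motion, steps of fixed length, Lévy flights and random pauses.

- Theorem 1 bounds the hit probability of every stationary placement at finite $n$. It needs only symmetric steps.
- Theorem 2 shows that independent placement is asymptotically optimal as $n\to\infty$ under a mobility condition, and gives the optimum. Every fixed isotropic step law, other than no motion, satisfies the condition.
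- Theorem 3 shows that the condition is also necessary for uniform optimality when the user connects to the closest SCBS holding its file. The threshold is a total displacement of order $\sqrt{\log n}$.
- Corollaries 1 and 2 give closed-form asymptotics for a fixed step law of finite variance and for large Zipf libraries.

The spectral argument in Theorem 1 is the classical one behind the complete monotonicity of hitting times of reversible chains [9]. The order $n/\log n$ is that of the range of a planar walk [10], and splitting a walk into blocks is a standard tool for its range [11]. The main new work is a law of large numbers for the number of stations reached. It holds uniformly over isotropic step laws down to the threshold, although interference couples the whole network.

## II. System Model

The SCBSs form a Poisson point process $\Phi$ of density $\lambda$ in the plane. The library has $K$ files, and file $i$ is requested with probability $P_i>0$. Each SCBS stores at most $L<K$ whole files.

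A *placement* gives each $x\in\Phi$ a set $\mathcal C_x$ of at most $L$ files, in such a way that the marked process $\{(x,\mathcal C_x)\}$ is stationary. It may use all of $\Phi$ and any shared randomness. It does not change during the attempts. A placement is *independent* if the sets $\mathcal C_x$ are i.i.d. and independent of $\Phi$. Its caching probabilities then lie in
$$\mathcal B=\Big\{b\in[0,1]^K:\sum_i b_i\le L\Big\},$$
and every $b\in\mathcal B$ can be realized [1].

*Retransmissions.* The user makes one attempt in each of $n$ slots. In slot $k$ it is at $X_k=Y_1+\dots+Y_k$. The steps are independent copies of a vector $Y$ and are independent of the network and the placement. The law of $Y$ is rotation invariant and may depend on $n$. We impose no moment condition.

All SCBSs transmit with equal power, the path-loss exponent is $\alpha>2$, and noise is neglected. Rayleigh fading is independent across links and slots. An attempt succeeds if the serving SCBS holds the file and its signal-to-interference ratio (SIR) exceeds $T>0$. Given $\Phi$, the SIR from $x$ at location $z$ exceeds $T$ with probability
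$$\prod_{y\in\Phi\setminus\{x\}}\Big(1+T\frac{|x-z|^\alpha}{|y-z|^\alpha}\Big)^{-1}.\tag{1}$$

*Cell selection policy.* We use the two policies of [2]. Under $\mathcal P1$ the user tries the closest SCBS. Under $\mathcal P2$ it tries the closest SCBS that holds the file. Under $\mathcal P2$, let $q(z,x)$ be (1). Under $\mathcal P1$, let $q(z,x)$ be (1) if $x$ is the closest SCBS to $z$, and zero otherwise. Each policy has a length scale:
$$\ell_n=1\ \text{ under }\mathcal P1,\qquad \ell_n=\sqrt{\log n}\ \text{ under }\mathcal P2 .$$

The parameters $\lambda,\alpha,T$ are fixed throughout. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $B(x,s)$ for the disc of center $x$ and radius $s$.

## III. Hit Probability

The hit probability is the probability that the requested file is received within $n$ slots. Let $H_n^*$ be its supremum over all placements, and $H_n^{\rm ind}$ its supremum over independent placements. The largest gain from coordination is
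$$G_n=\sup_{K,L,(P_i)}H_n^*/H_n^{\rm ind}\ \ge 1 .$$

We first reduce both policies to a coverage problem. Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of everything else. The SCBSs *reached* in the first $k$ slots form the set
$$D_k=\{x\in\Phi:\ q(X_j,x)>U_j\text{ for some }j\le k\}.$$
Put $R_k=|D_k|$, $r(k)=\mathbb ER_k$ and $r_n=r(n)$. None of these depends on the placement.

**Lemma 1.** *For every placement, the probability that file $i$ is missed in the first $k$ slots equals the probability that no SCBS in $D_k$ holds it.*

*Proof.* Expression (1) equals $1+T$ times the same product taken over all $y\in\Phi$, so it decreases with $|x-z|$. Hence, under either policy, the success probability in slot $j$ given the network, the caches and the path is the maximum of $q(X_j,x)$ over the holders $x$. This is also the conditional probability that some holder has $q(X_j,x)>U_j$. The slots are conditionally independent in both descriptions. ∎

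In particular, an independent placement misses file $i$ with probability $\mathbb E(1-b_i)^{R_n}$. Define
$$H(r)=\max_{b\in\mathcal B}\sum_iP_i\big(1-e^{-b_ir}\big).\tag{2}$$
This is the optimization problem of the Boolean coverage model in [1]. Its solution is
$$b_i=\min\Big\{1,\ \frac1r\Big[\log\frac{P_i}{\nu}\Big]^+\Big\},\tag{3}$$
where $\nu$ is chosen so that $\sum_ib_i=L$. We will use the following consequence of concavity:
$$\min(1,t)(1-e^{-a})\le 1-e^{-ta}\le\max(1,t)(1-e^{-a}),\qquad a,t\ge0.\tag{4}$$

### A. Mobile user

The first result says that a failure in one stretch of time cannot make the user's later prospects better than those of a fresh start, in the following sense.

**Theorem 1.** *Suppose only that $Y$ and $-Y$ have the same law. Let $M\ge1$ be an integer, and let $m\ge3$ be odd with $M(m-1)\ge n-1$. Under either policy, for every placement there is $b\in\mathcal B$ such that each file $i$ is missed with probability at least $\big([1-b_ir(m)]^+\big)^M$. Consequently,*
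$$H_n^*\le(1+1/M)\,H\big(Mr(m)\big).\tag{5}$$

*Proof.* Let $\omega$ be the marked process, and fix a file $i$. Let $h(\omega)\in[0,1]$ be the conditional probability that an attempt made from the origin fails. The probability of missing the file in $k$ slots is $s_k=\mathbb E\prod_{j\le k}h(\omega-X_j)$.

On the space of square-integrable functions of $\omega$, define $\Pi g(\omega)=\mathbb E_Y\,g(\omega-Y)$. Stationarity of $\omega$ and symmetry of $Y$ make $\Pi$ a self-adjoint contraction. By the spectral theorem,
$$s_k=\big\langle\sqrt h,(\sqrt h\,\Pi\sqrt h)^{k-1}\sqrt h\big\rangle=\int_{-1}^1t^{k-1}\,\mu(dt)$$
for a positive measure $\mu$ of mass $s_1\le1$. Since $m-1$ is even, Jensen's inequality gives
$$s_n\ge s_{M(m-1)+1}\ge s_m^M .$$

Now set
$$b_i=\frac{\mathbb E\,\#\{x\in D_m:i\in\mathcal C_x\}}{r(m)} .$$
Every cache has at most $L$ files, so $b\in\mathcal B$. Lemma 1 and Markov's inequality give $s_m\ge1-b_ir(m)$. This proves the first claim.

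Inequality (5) follows from
$$\big([1-a/M]^+\big)^M\ge e^{-a}-(1-e^{-a})/M,\qquad a\ge0.\tag{6}$$
For $a\le M$, this holds because $e^a(1-a/M)^M\ge(1-a^2/M^2)^M\ge1-a^2/M$ and $a^2\le e^a-1$. For $a>M$, it holds because $M\le e^a-1$. ∎

The numbers $b_i$ in this proof weight each SCBS by how easily it is reached. The bound therefore also covers placements that put popular files at well-located SCBSs.

The mobility condition in the main theorem is
$$n\,\mathbb E\min\{1,\ |Y|^2/\ell_n^2\}\to\infty .\tag{7}$$
By Lemma 3 below, it is equivalent to $|X_n|/\ell_n\to\infty$ in probability.

**Theorem 2.** *Under either policy, suppose that the steps are isotropic and satisfy (7). Then $r_n/\ell_n^2\to\infty$ and $R_n/r_n\to1$ in $L^1$. Moreover, uniformly over $K$, $L$ and $(P_i)$,*
$$H_n^*=(1+o(1))H(r_n),\qquad H_n^{\rm ind}=(1+o(1))H(r_n).$$
*In particular $G_n\to1$, and the independent placement (3) with $r=r_n$ is asymptotically optimal among all placements.*

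The proof needs two lemmas. For $f:\mathbb R^2\to[0,1]$ and a finite path $\mathbf z=(z_1,\dots,z_k)$, let
$$W(f;\mathbf z)=\int_{\mathbb R^2}\Big[1-\prod_{j}\big(1-f(z_j-x)\big)\Big]dx .$$
This functional is increasing and subadditive in $f$, and $W(tf;\mathbf z)\ge tW(f;\mathbf z)$ for $0\le t\le1$. It is invariant under translation of the path and subadditive under concatenation of paths.

Let $f_\Phi(v)$ be $q(v,0)$ computed in the network $\Phi\cup\{0\}$. The Mecke formula [12, Ch. 4] gives
$$F_k:=\mathbb E[R_k\mid X]=\lambda\,\mathbb E_\Phi W(f_\Phi;X_1,\dots,X_k).\tag{8}$$

The first lemma replaces $f_\Phi$ by a function that depends only on nearby interferers. Its bounds are uniform over paths.

**Lemma 2.** *There are constants $c,C,\kappa>0$ such that the following hold under either policy, for all large $n$ and all paths $\mathbf z$ of length at most $n$.*

*(i) If $\mathbf z$ has length at least $\sqrt n$, then $\mathbb EW(f_\Phi;\mathbf z)\ge c\,\ell_n^2$.*

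*(ii) With $\rho=\kappa\sqrt{\log n}$, we have $\mathbb EW(f_\Phi\mathbf 1\{|v|>\rho\};\mathbf z)\le C/n$.*

*(iii) For each $\varepsilon>0$ there is $\Lambda<\infty$ such that, for $n\ge n_0(\varepsilon)$, there is a function $\tilde f_\Phi:\mathbb R^2\to[0,1]$, not depending on $\mathbf z$, with*
$$\mathbb E\big[W(f_\Phi\vee\tilde f_\Phi;\mathbf z)-W(f_\Phi\wedge\tilde f_\Phi;\mathbf z)\big]\le\varepsilon\,\mathbb EW(f_\Phi;\mathbf z).$$
*It vanishes outside $B(0,\Lambda\ell_n)$, depends only on the points of $\Phi$ in that disc, and does not increase when points are added to $\Phi$.*

*Proof.* See Appendix A. ∎

The second lemma says that the user rarely comes back to a given station after a long gap.

**Lemma 3.** *For isotropic steps, (7) holds if and only if $|X_n|/\ell_n\to\infty$ in probability. In that case, for all fixed $\Lambda>0$ and $\delta\in(0,1)$,*
$$\theta_n:=\sup_{v\in\mathbb R^2}\mathbb P\big(|X_k-v|\le\Lambda\ell_n\text{ for some }k\in[\delta n,n]\big)\to0 .$$

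*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Fix an integer $M\ge3$. Let $m$ be the least odd integer with $M(m-1)\ge n-1$, so that $m=n/M+O(1)$.

Fix $\varepsilon\in(0,1)$, and take $\Lambda$ and $\tilde f$ from Lemma 2(iii). Say that $x\in\Phi$ is *locally reached* in slot $j$ if $\tilde f_{(\Phi\setminus\{x\})-x}(X_j-x)>U_j$. Let $\tilde R_k$ count the SCBSs locally reached in the first $k$ slots. The indicators of being reached and of being locally reached both lie between those defined by $f\wedge\tilde f$ and $f\vee\tilde f$. Hence
$$\mathbb E|R_k-\tilde R_k|\le\varepsilon\,r(k),\qquad k\le n.\tag{9}$$

*Step 1: the mean is almost linear in time.* Let $g=\lceil n/M^2\rceil$. For large $n$, the first $n$ slots contain $M-1$ blocks of $m$ slots, separated by gaps of $g$ slots.

Count an SCBS $x$ for a block if two conditions hold:

- It is locally reached in that block.
- The user is farther than $\Lambda\ell_n$ from $x$ in every slot from $g$ slots after the end of the block up to slot $n$.

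No SCBS is counted twice. Given $\Phi$ and the history up to the end of the block, the second condition fails with probability at most $\theta_n$, taken with $\delta=M^{-2}$. Therefore
$$\mathbb E\tilde R_n\ge(M-1)(1-\theta_n)\,\mathbb E\tilde R_m .$$
Apply (9) and Lemma 3, and then let $\varepsilon\to0$. Together with subadditivity, this gives
$$(M-1-o(1))\,r(m)\le r_n\le M\,r(m).\tag{10}$$
By Lemma 2(i), $r(m)\ge c\lambda\ell_n^2$, with $c$ independent of $M$. Since $M$ is arbitrary, $r_n/\ell_n^2\to\infty$.

*Step 2: concentration given the path.* Condition on $X$, and expand $\mathbb E[\tilde R_n^2\mid X]$ by the two-point Mecke formula. Two SCBSs more than $2\Lambda\ell_n$ apart use disjoint parts of $\Phi$ and disjoint sets of the variables $U_j$. Their contribution therefore factorizes. For a closer pair, bound the second indicator by one, and delete the second SCBS from the interference at the first. Deletion can only increase the first indicator. Thus
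$$\operatorname{Var}(\tilde R_n\mid X)\le(1+4\pi\lambda\Lambda^2\ell_n^2)\,\mathbb E[\tilde R_n\mid X].$$
With (9), we obtain
$$\mathbb E|R_n-F_n|\le2\varepsilon r_n+\big[2(1+4\pi\lambda\Lambda^2\ell_n^2)\,r_n\big]^{1/2}.$$
By Step 1 the last term is $o(r_n)$. Since $\varepsilon$ is arbitrary, $\mathbb E|R_n-F_n|=o(r_n)$.

*Step 3: concentration over paths.* Put $F_0=0$. The sequence $F_k$ is nondecreasing, so
$$F_m^2\le2\sum_{k=1}^m(F_k-F_{k-1})(F_m-F_{k-1}).$$
The last factor is at most $\lambda\mathbb E_\Phi W(f_\Phi;X_k,\dots,X_m)$. This quantity is independent of $X_1,\dots,X_k$ and has mean at most $r(m)$. Hence
$$\mathbb EF_m^2\le2r(m)^2.\tag{11}$$

Cut the first $Mm\ge n$ positions into $M$ consecutive blocks. Then $F_n\le F'$, where $F'$ is a sum of $M$ independent copies of $F_m$. It follows that
$$\mathbb E|F_n-r_n|\le2\big(Mr(m)-r_n\big)+\sqrt{2M}\,r(m).$$
By (10), the upper limit of the right side divided by $r_n$ is at most $(2+\sqrt{2M})/(M-1)$. Letting $M\to\infty$ and using Step 2 gives $R_n/r_n\to1$ in $L^1$.

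*Step 4: conclusion.* For the placement (3) with $r=r_n$, use $(1-b)^R\le e^{-bR}$ and (4). For the upper bound, use (5) and (4). The result is
$$\mathbb E\min\Big\{1,\frac{R_n}{r_n}\Big\}\le\frac{H_n^{\rm ind}}{H(r_n)}\le\frac{H_n^*}{H(r_n)}\le\Big(1+\frac1M\Big)\frac{Mr(m)}{r_n}.$$
The outer terms do not involve $K$, $L$ or $(P_i)$. The left one tends to $1$. The upper limit of the right one is at most $(M+1)/(M-1)$, and $M$ is arbitrary. ∎

### B. Nearly static user

Under $\mathcal P2$, the mobility condition cannot be weakened.

**Theorem 3.** *Under $\mathcal P2$, suppose that the steps are isotropic and that (7) fails. Then there is $c>0$ such that $H_n^*-H_n^{\rm ind}\ge c$ for infinitely many $n$, with $L=1$ and $K=\Theta(\log n)$ equally popular files. Hence, under $\mathcal P2$,*
$$G_n\to1\quad\Longleftrightarrow\quad |X_n|/\sqrt{\log n}\to\infty\ \text{ in probability}.$$

*Proof.* Take $\rho$ from Lemma 2(ii). Pass to a subsequence on which $\mathbb E\min\{1,|Y|^2/\rho^2\}\le C/n$. The constants below may depend on this bound.

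Let $\tau$ be the first slot with $|X_\tau|>\rho$. Discard steps longer than $\rho$, and apply Kolmogorov's inequality to the remaining symmetric steps. This gives $\mathbb P(\tau\le m)\le Cm/n$. Choose $m=\lfloor\eta n\rfloor$, with a fixed $\eta\in(0,1)$ so small that this probability is at most $1/2$.

By Lemma 2(ii), the mean number of SCBSs outside $B(0,2\rho)$ reached before slot $\min(\tau,m+1)$ is $O(1/n)$. The strong Markov property at $\tau$ gives
$$r(m)\le4\pi\lambda\rho^2+O(1/n)+r(m)/2 .$$
By subadditivity, $r_n\le C\rho^2$.

Let $N=|D_m\cap B(0,2\rho)|$. Applying Lemma 2(i) and (ii) on the event $\{\tau>m\}$ gives $\mathbb EN\ge c\rho^2$. Also $\mathbb EN^2\le\mathbb E\,\Phi(B(0,2\rho))^2\le C\rho^4$. By the Paley–Zygmund and Markov inequalities, we can choose $K=\lceil C\rho^2\rceil$ so that the event
$$N\ge cK,\qquad R_n\le K,\qquad\Phi(B(0,12\rho))\le K\tag{12}$$
has probability bounded away from zero.

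Take $L=1$ and $P_i=1/K$. By concavity, the best independent placement has $b_i=1/K$. Its miss probability is $\mathbb E(1-1/K)^{R_n}$.

We compare it with the following stationary placement. Tile the plane by squares of side $8\rho$, with a uniformly random shift, and treat the squares independently. In a square with at most $K$ SCBSs, assign distinct files uniformly at random. In any other square, assign i.i.d. uniform files.

Condition on $\Phi$, the tiling and $D_n$. A square containing $j$ reached SCBSs fails to supply a given file with probability $1-j/K$ or $(1-1/K)^j$, according to its type. Both are at most $(1-1/K)^j$. So the conditional miss probability never exceeds $(1-1/K)^{R_n}$.

Independently of (12), with probability $1/4$ the disc $B(0,2\rho)$ lies in a single square. That square lies in $B(0,12\rho)$. On both events it is of the first type and has $cK\le j\le K$. The conditional miss probability is then smaller than $(1-1/K)^{R_n}$ by at least
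$$\Big(1-\frac1K\Big)^{K}\Big[\Big(1-\frac1K\Big)^j-1+\frac jK\Big]\ge\frac14\cdot\frac{j(j-1)}{3K^2}\ge c .$$
Taking expectations proves the first claim. The equivalence follows from Theorem 2 and Lemma 3. ∎

Under $\mathcal P1$, condition (7) is not necessary. A static user can reach only its closest SCBS, so storing the $L$ most popular files everywhere is optimal.

## IV. Results and Discussion

*1) How much mobility is needed.* Every fixed isotropic step law other than $Y=0$ satisfies (7). For Gaussian steps with variance $\sigma_n^2$ per coordinate, the condition under $\mathcal P2$ is $n\sigma_n^2/\log n\to\infty$. The gain from coordination thus vanishes even for a user who crosses a vanishing fraction of a cell per slot, provided this condition holds.

*2) The number of stations reached.* Theorem 2 reduces the network, the policy and the mobility to the single number $r_n$. For diffusive motion it is explicit.

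**Corollary 1.** *Let the step law be fixed and isotropic, with variance $\sigma^2\in(0,\infty)$ per coordinate. Under either policy,*
$$r_n\sim\frac{2\pi\lambda\sigma^2\,n}{\log n}.$$

*Proof.* See Appendix C. ∎

For such a user, the first-order optimum does not depend on $T$, on $\alpha$, or on whether the user knows the cache contents. In the infinite mobility model of [2], every slot brings new stations, so the mean number reached is $n\,r(1)$. That model therefore overestimates $r_n$ by a factor of order $\log n$.

*3) Zipf libraries.* For a Zipf exponent above one, the hit probability tends to one, and the miss probability is the more informative quantity. Independent placement is asymptotically optimal for it as well.

**Corollary 2.** *Assume the setting of Corollary 1. Let $L$ be fixed, let $P_i\propto i^{-\gamma}$, and let $K/r_n\to\infty$. If $0<\gamma<1$, then*
$$H_n^*\sim H_n^{\rm ind}\sim\gamma^\gamma\,(Lr_n/K)^{1-\gamma}.$$
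*If $\gamma>1$, then, with $c_\gamma=\sum_{i\ge1}i^{-\gamma}$,*
$$1-H_n^*\sim1-H_n^{\rm ind}\sim\frac{\gamma^\gamma}{(\gamma-1)c_\gamma}\,(Lr_n)^{1-\gamma}.$$

*Proof.* See Appendix D. ∎

The constant $\gamma^\gamma$ is familiar from random caching in one-hop device-to-device networks [13]. Here it is shown to be optimal over all stationary placements.

*4) Scope.* Apart from Theorem 1, the results are asymptotic, and we claim no rate of convergence. Below the threshold we show that coordination can help under $\mathcal P2$, but we do not determine the best placement. Users with a drift or a persistent direction, and coded placements, are not covered.

## V. Conclusions

For a user that performs an isotropic random walk and makes many attempts, independent placement is asymptotically as good as any stationary placement of whole files, provided the mobility condition (7) holds. The caching probabilities then follow from a water-filling formula in the mean number of distinct stations reached. When the user connects to the closest SCBS holding its file, the condition is also necessary for optimality uniformly over libraries. In that case the gain from coordination disappears exactly when the total displacement outgrows $\sqrt{\log n}$.

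## Appendix

### A. Proof of Lemma 2

We write $f=f_\Phi$ and omit the path from $W$. Let
$$u(v)=\sum_{y\in\Phi}\log\Big(1+T\frac{|v|^\alpha}{|y-v|^\alpha}\Big).$$
Under $\mathcal P2$, $f=e^{-u}$. Under $\mathcal P1$, $f=e^{-u}\mathbf 1\{\Phi\cap B(v,|v|)=\emptyset\}$.

Divide the plane into six sectors of angle $\pi/3$ at the origin. If $y$ and $v$ lie in the same sector and $|y|\le|v|$, then $|y-v|\le|v|$. The inequality is strict when $0<|y|<|v|$.

*Step 1: a Gaussian envelope.* Let $N_j(s)$ count the points of $\Phi$ in sector $j$ with $|y|^2\le s$. It is a Poisson process of rate $\lambda\pi/6$. Put $a=\frac{\lambda\pi}{18}\big(1-(1+T)^{-3}\big)$. Then $(1+T)^{-3N_j(s)}e^{3as}$ is a martingale of mean one. Define
$$\zeta=\max_j\sup_{s\ge0}(1+T)^{-N_j(s)}e^{as}\ \ge1 .$$
Doob's inequality gives $\mathbb P(\zeta>w)\le6w^{-3}$, so $\mathbb E\zeta^2<\infty$. The sector property gives
$$e^{-u(v)}\le\zeta e^{-a|v|^2}.\tag{13}$$
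This remains true if $u(v)$ keeps only the points with $|y|\le|v|$.

Set $\rho^2=(2/a)\log n$. Then
$$W(f\mathbf 1\{|v|>\rho\})\le n\zeta\int_{|v|>\rho}e^{-a|v|^2}dv=\frac{\pi\zeta}{an}.\tag{14}$$
This proves (ii). Steps 2–4 prove (i) and (iii) under $\mathcal P2$, and Step 5 proves them under $\mathcal P1$.

*Step 2: comparison with a deterministic quantity.* For $t>0$, let
$$\Sigma_t(x)=\sum_je^{-t|z_j-x|^2},\qquad V_t=\int\min\{1,\Sigma_t(x)\}\,dx\ \ge\pi/t .$$
Any function $f'\le\zeta e^{-a|v|^2}$ with values in $[0,1]$ has $W(f')\le\zeta V_a$. We claim that
$$\mathbb EW(f)\ge cV_a.\tag{15}$$

By scaling, $\mathbb Eu(v)=a'|v|^2/2$ for a finite constant $a'>0$. Hence $\mathbb P(u(v)\le a'|v|^2)\ge1/2$. Fix $x$, and keep only those terms of $\Sigma_{a'}(x)$ for which this event holds at $v=z_j-x$. Their sum $\Sigma'$ satisfies
$$\Sigma'\le\sum_jf(z_j-x),\qquad \Sigma'\le\Sigma_{a'}(x),\qquad\mathbb E\Sigma'\ge\Sigma_{a'}(x)/2 .$$
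By (4),
$$\mathbb E(1-e^{-\Sigma'})\ge\tfrac12\big(1-e^{-\Sigma_{a'}(x)}\big)\ge\tfrac14\min\{1,\Sigma_{a'}(x)\}.$$
Thus $\mathbb EW(f)\ge V_{a'}/4$.

It remains to show that $V_a\le CV_{a'}$. Suppose $\Sigma_a(x)>s$. Since $\sum_{l\ge1}e^{al^2/2-a(l-1)^2}<\infty$, there is an integer $l\ge1$ such that $B(x,l)$ contains at least $cs\,e^{al^2/2}$ of the $z_j$, counted with multiplicity.

Put $\eta=\min\{1,\sqrt{a/(8a')}\}$, and cover $B(x,l)$ by a bounded number of discs of radius $\eta l$ with centers in $B(x,l)$. One of these discs contains at least $c's\,e^{al^2/2}$ of the $z_j$, for a constant $c'\le1$. Throughout that disc,
$$\Sigma_{a'}\ge c's\,e^{al^2/2-4a'\eta^2l^2}\ge c's .$$
The disc occupies a fraction $\eta^2/4$ of $B(x,2l)$. The weak-type Hardy–Littlewood maximal inequality therefore gives
$$|\{\Sigma_a>s\}|\le C\,|\{\Sigma_{a'}\ge c's\}| .$$
Integrating over $s\in(0,1)$ yields $V_a\le CV_{a'}$, and (15) follows.

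For a path of length $k$, concavity of $\min\{1,\cdot\}$ gives
$$V_a\ge\int\min\{1,ke^{-a|x|^2}\}\,dx\ge(\pi/a)\log k .$$
This proves (i).

*Step 3: replacing distant interference by its mean.* Fix $\Lambda\ge4$. Write $u=u_0+u_1$, where $u_0$ contains the points with $|y|\le\Lambda\rho$. For $|y|>\Lambda\rho$ and $v\in Q=[-\rho,\rho]^2$, let
$$h_y(v)=\Big(\frac\rho{|v|}\Big)^\alpha\log\Big(1+\frac{T|v|^\alpha}{|y-v|^\alpha}\Big)=\frac{T\rho^\alpha}{|y-v|^\alpha}\,\Psi\Big(\frac{T|v|^\alpha}{|y-v|^\alpha}\Big),$$
where $\Psi(s)=\log(1+s)/s$ is smooth on $[0,\infty)$. Here $|y-v|\ge|y|/2$, and $|v|^\alpha$ is twice continuously differentiable because $\alpha>2$. Hence
$$\rho^{|\beta|}|\partial^\beta h_y|\le C(\rho/|y|)^\alpha\quad\text{on }Q,\text{ for }|\beta|\le2 .$$

Let $S$ be the sum of $h_y$ over these points of $\Phi$, minus its mean. Campbell's formula gives $\operatorname{Var}\partial^\beta S(v)\le C\rho^{2-2|\beta|}\Lambda^{2-2\alpha}$. The fundamental theorem of calculus, applied in each coordinate, gives
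$$Z:=\sup_Q|S|\le\sum_{\beta\in\{0,1\}^2}(2\rho)^{|\beta|-2}\int_Q|\partial^\beta S| .$$
So $\mathbb EZ\le C\rho/\Lambda$. With $t=\rho/\sqrt\Lambda$, we get $\mathbb P(Z>t)\le C\Lambda^{-1/2}$.

For $|s|\le t$, define
$$f_s(v)=\mathbf 1\{|v|\le\rho\}\exp\big(-u_0(v)-\mathbb Eu_1(v)-s(|v|/\rho)^\alpha\big),\qquad\tilde f=f_0 .$$
For $|v|\le\rho$ we have $\mathbb Eu_1(v)\ge c\Lambda^{2-\alpha}\rho^2(|v|/\rho)^\alpha$. For large $n$, it follows that $f_s\le e^{-u_0}\mathbf 1\{|v|\le\rho\}$. Thus $f_s\le1$, and $W(f_s)\le\zeta V_a$ by (13). The function $\tilde f$ has the required locality and monotonicity, with radius $\Lambda\rho$.

On $\{Z\le t\}$, both $\tilde f$ and $f\mathbf 1\{|v|\le\rho\}$ lie between $f_t$ and $f_{-t}$. Using (14) and the Cauchy–Schwarz inequality on $\{Z>t\}$, we obtain
$$\mathbb E\big[W(f\vee\tilde f)-W(f\wedge\tilde f)\big]\le\mathbb E\big[W(f_{-t})-W(f_t)\big]+C\big(\Lambda^{-1/4}+n^{-1}\big)V_a.\tag{16}$$

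*Step 4: absorbing the shift into nearby interference.* The shift from $-t$ to $t$ can be produced by a few extra interferers, too few to change the law of $\Phi$ appreciably.

Adding a point in $B(0,\rho)$ increases $u_0(v)$ by at least $c_1(|v|/\rho)^\alpha$ for all $|v|\le\rho$, where $c_1=\log(1+T2^{-\alpha})$. Form $\Phi'$ by adding to $\Phi$ an independent homogeneous Poisson process on $B(0,\rho)$ with $4t/c_1$ points on average. With probability $1-o(1)$, at least $2t/c_1$ points are added, and then $f_{-t}[\Phi']\le f_t[\Phi]$. In every case $f_{-t}[\Phi']\le f_{-t}[\Phi]$. Hence
$$\mathbb EW(f_{-t}[\Phi'])\le\mathbb EW(f_t[\Phi])+o(1)V_a .$$

The likelihood ratio $\mathcal L$ of $\Phi'$ with respect to $\Phi$ satisfies
$$\mathbb E(\mathcal L-1)^2=\exp\Big(\frac{(4t/c_1)^2}{\lambda\pi\rho^2}\Big)-1\le\frac C\Lambda .$$
By Cauchy–Schwarz,
$$\big|\mathbb EW(f_{-t}[\Phi'])-\mathbb EW(f_{-t}[\Phi])\big|\le C\Lambda^{-1/2}V_a .$$
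So the right side of (16) is at most $(C\Lambda^{-1/4}+o(1))V_a$, uniformly in the path. Taking $\Lambda$ large and using (15) proves (iii).

*Step 5: policy $\mathcal P1$.* Let $V=|\bigcup_jB(z_j,1)|\ge\pi$. By scaling, $\mathbb Ef(v)=e^{-c|v|^2}$. Hence $\mathbb EW(f)\ge cV$, which proves (i). Covering a disc by unit discs shows that a function supported in $B(0,s)$ has $W\le C(1+s)^2V$.

Let $\Delta$ be the largest, over the six sectors, of the distance from the origin to the nearest point of $\Phi$ in that sector. It has Gaussian tails, and $f$ vanishes outside $B(0,\Delta)$.

For $\Lambda\ge2s$, define $\tilde f$ by restricting $f$ to $|v|\le s$ and deleting the points with $|y|>\Lambda$. For $|v|\le s$,
$$e^{-Z}\tilde f\le f\le\tilde f,\qquad\text{where now }Z=T(2s)^\alpha\sum_{y\in\Phi,\,|y|>\Lambda}|y|^{-\alpha}.$$
Therefore
$$W(f\vee\tilde f)-W(f\wedge\tilde f)\le CV\big[(1+s)^2Z+(1+\Delta)^2\mathbf 1\{\Delta>s\}\big].$$
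Take expectations, and choose first $s$ and then $\Lambda$ large. This proves (iii). ∎

### B. Proof of Lemma 3

Let $\varphi$ be the characteristic function of $Y$, and put $\psi=1-\varphi$. Both are real and radial. Positive definiteness at the vertices of an equilateral triangle gives $\varphi\ge-1/2$.

Since $\psi(\xi)=\frac12\mathbb E|1-e^{i\xi\cdot Y}|^2$, the function $\sqrt\psi$ is subadditive. For an integer $j\ge2$, every planar vector of length at most $j|\eta|$ is a sum of $j$ vectors of length $|\eta|$. Hence
$$\psi(\xi)\le j^2\psi(\eta)\qquad\text{whenever }|\xi|\le j|\eta|.\tag{17}$$

In this appendix, let $\rho=\Lambda\ell_n$ and $\chi(z)=e^{-|z|^2/(2\rho^2)}$. Let $\xi$ be a centered Gaussian vector with covariance $\rho^{-2}I$. Then $\mathbb E\chi(X_k)=\mathbb E\varphi(\xi)^k$. Put
$$A(s)=\mathbb P(\psi(\xi)\le s),\qquad d(s)=\sup\{|\eta|:\psi(\eta)\le s\}.$$
We have $A(s)\le\mathbb P(|\xi|\le d(s))\le\rho^2d(s)^2/2$. With (17), this gives
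$$A(j^2s)\ge\mathbb P\big(|\xi|<j\,d(s)\big)\ge1-e^{-j^2A(s)},\qquad j\ge2.\tag{18}$$

*The equivalence.* We have $|X_n|/\ell_n\to\infty$ in probability if and only if $\mathbb E\chi(X_n)\to0$. For $0<w<n$,
$$A(w/n)(1-w/n)^n-2^{-n}\le\mathbb E\chi(X_n)\le A(w/n)+e^{-w}+2^{-n}.$$
So this is in turn equivalent to
$$A(w/n)\to0\quad\text{for every fixed }w>0.\tag{19}$$

The quantity $\mathbb E\psi(\xi)=1-\mathbb E\chi(Y)$ is within constant factors of $\mathbb E\min\{1,|Y|^2/\ell_n^2\}$. If $n\mathbb E\psi(\xi)\le C$ along a subsequence, then $A(2C/n)\ge1/2$ there, and (19) fails. Conversely, suppose $A(w/n)\ge c$ along a subsequence. Then $d(w/n)\ge\sqrt{2c}/\rho$, and (17) gives $\psi(\xi)\le C(1+\rho|\xi|)^2/n$. So $n\mathbb E\psi(\xi)$ is bounded there. Thus (7) and (19) are equivalent.

*The return probability.* Let $g=\lceil\delta n\rceil$ and $\Gamma=\mathbb E\min\{n,1/\psi(\xi)\}\ge2/3$. Summing a geometric series, separately for $\varphi\ge0$ and $\varphi<0$, gives
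$$\sum_{k=0}^n\mathbb E\chi(X_k)\ge\Gamma/2,\qquad X_0=0 .$$
By symmetry of $X_k$,
$$\mathbb E\chi(y+X_k)=\chi(y)\,\mathbb E\big[\chi(X_k)\cosh(y\cdot X_k/\rho^2)\big]\ge\chi(y)\,\mathbb E\chi(X_k).$$
For $k\ge g$ and every $v$,
$$\mathbb E\chi(X_k-v)\le\mathbb E|\varphi(\xi)|^g\le\mathbb Ee^{-g\psi(\xi)}+2^{-g}.$$

Apply the strong Markov property to $\sum_{k=g}^{2n}\chi(X_k-v)$, at the first $k\ge g$ with $|X_k-v|\le\rho$. The last three displays give
$$\theta_n\le\frac{Cn}{\Gamma}\big(\mathbb Ee^{-g\psi(\xi)}+2^{-g}\big)=C\int_0^\infty e^{-w}\,\frac{nA(w/g)}{\Gamma}\,dw+o(1).\tag{20}$$
Since $\Gamma\ge A(s)\min\{n,1/s\}$, the fraction in the integral is at most $\max\{1,w/\delta\}$. By dominated convergence and monotonicity of $A$, it suffices to show that this fraction tends to zero for each fixed $w\ge1$.

Put $s=w/g\ge1/n$ and $J=\lfloor A(s)^{-1/2}\rfloor$. By (19), $J\to\infty$. For $2\le j\le J$, (18) gives $A(j^2s)\ge j^2A(s)/2$. Therefore
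$$\Gamma=\int_0^nA(1/t)\,dt\ge\sum_{j=2}^JA(j^2s)\Big(\frac1{j^2s}-\frac1{(j+1)^2s}\Big)\ge\frac{A(s)}{2s}\sum_{j=2}^J\frac1{j+1}.$$
The last sum diverges, while $ns\le w/\delta$. Hence $nA(s)/\Gamma\to0$. ∎

### C. Proof of Corollary 1

We use Stone's local limit theorem [14]. For centered steps with covariance $\sigma^2I$ and $|\varphi(\xi)|<1$ for $\xi\ne0$, and for each fixed axis-parallel square $Q$, it states that
$$k\,\mathbb P(X_k\in x+Q)-\frac{|Q|}{2\pi\sigma^2}e^{-|x|^2/(2\sigma^2k)}\to0\quad\text{uniformly in }x .$$
The condition on $\varphi$ holds for every isotropic law other than $Y=0$. Below, $W$ is evaluated on $(X_1,\dots,X_n)$.

*Lower bound.* Almost surely $f_\Phi(v)\to1$ as $v\to0$. So $f_\Phi\ge\frac12\mathbf 1_Q$ for some square $Q$ depending on $\Phi$. Fix $\Phi$. For each $x$, mark every slot with $X_k-x\in Q$ independently with probability $1/2$. The mean number of marks, integrated over $x$, is $n|Q|/2$. Conditioning on the first mark gives
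$$\frac{n|Q|}2\le\mathbb E_XW(\tfrac12\mathbf 1_Q)\Big(1+\frac12\sum_{k=1}^n\sup_y\mathbb P(X_k\in y+Q)\Big).$$
By the local limit theorem,
$$\mathbb E_XW(\tfrac12\mathbf 1_Q)\ge(1-o(1))\,2\pi\sigma^2n/\log n.\tag{21}$$
Fatou's lemma over $\Phi$, together with (8), gives the lower bound.

*Upper bound.* Take $\rho$ from Lemma 2(ii), and let $Q=[-\lceil\rho\rceil,\lceil\rho\rceil]^2$. Then $r_n\le\lambda\mathbb EW(\mathbf 1_Q)+O(1/n)$. Let $m=\lfloor n/\log n\rfloor$. Count the visits of $X_k-x$ to $Q$ up to slot $n+m$, condition on the first visit, and integrate over $x$. This gives
$$\mathbb EW(\mathbf 1_Q)\ \inf_{y\in Q}\sum_{k=0}^m\mathbb P(y+X_k\in Q)\le(n+m)|Q| .$$
Split $Q$ into unit squares. Uniformly over $y\in Q$ and $k\ge(\log n)^2$, the summand is $(1+o(1))|Q|/(2\pi\sigma^2k)$. The sum is thus at least $(1-o(1))|Q|\log n/(2\pi\sigma^2)$, which gives the upper bound. ∎

### D. Proof of Corollary 2

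Write $r=r_n$ and $i_0=Lr/\gamma$.

For $\gamma<1$, solution (3) has the form $b_i=(\gamma/r)[\log(i_1/i)]^+$. The storage constraint gives $i_1\sim i_0$, and the bound $b_i\le1$ is inactive for large $n$. Hence
$$H(r)=\sum_{i\le i_1}P_i\big(1-(i/i_1)^\gamma\big)\sim\gamma(i_0/K)^{1-\gamma},$$
and Theorem 2 applies.

Now let $\gamma>1$. Write $P_i=\nu(i_0/i)^\gamma$, so that $\nu\sim i_0^{-\gamma}/c_\gamma$. We must show that both miss probabilities are asymptotic to $\nu i_0\gamma/(\gamma-1)$.

*Lower bound for every placement.* Fix $M\ge3$. By Theorem 1, (6) and (10), for large $n$ file $i$ is missed with probability at least $e^{-a_i}-1/M$, where $a_i\ge0$ and $\sum_ia_i\le(1+2/M)Lr$. Minimizing over $a\ge0$ shows that
$$P_ie^{-a}+\nu a\ge\begin{cases}\nu\big(1+\gamma\log(i_0/i)\big),&i\le i_0,\\ P_i,&i>i_0.\end{cases}$$
Sum over $\varepsilon r\le i\le r/\varepsilon$. These files have total popularity $O_\varepsilon(\nu i_0)$, so the terms $1/M$ contribute $O_\varepsilon(\nu i_0/M)$. Let $n\to\infty$, then $M\to\infty$, then $\varepsilon\to0$. We obtain
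$$\liminf\frac{1-H_n^*}{\nu i_0}\ge(1+\gamma)+\frac1{\gamma-1}-\gamma=\frac\gamma{\gamma-1}.$$

*A negative moment bound.* We claim that, for every $p>0$,
$$\mathbb E(1+R_n)^{-p}\le C_p\,r^{-p}.\tag{22}$$

Let $V_k=|\bigcup_{j\le k}B(X_j,1)|$. By (21) and Corollary 1, $\mathbb EV_n\ge cr$. The proof of (11) applies to $V_k$, so the Paley–Zygmund inequality gives $\mathbb P(V_k\ge\mathbb EV_k/2)\ge1/8$. For $j\le n$, take $j$ disjoint blocks of $\lfloor n/j\rfloor$ slots. Their areas are independent, and each has mean at least $\mathbb EV_n/(2j)$. Hence
$$\mathbb P\big(V_n<\mathbb EV_n/(4j)\big)\le(7/8)^j .$$
For $j>n$ this event is empty, because $V_n\ge\pi\ge\mathbb EV_n/n$. It follows that $\mathbb EV_n^{-p}\le C_pr^{-p}$.

Given $X$, choose a maximal set $z_1,\dots,z_N$ of visited positions at mutual distances at least one. Then $N\ge V_n/(4\pi)$. Each of the disjoint discs $B(z_j,1/2)$ contains exactly one SCBS with a fixed positive probability, independently of the others. When it does, that SCBS has $q\ge e^{-TI_j}$ at $z_j$, where
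$$I_j=\sum_{y\in\Phi,\ |y-z_j|\ge1/2}|y-z_j|^{-\alpha}.$$
Because the $z_j$ are separated, $\sum_jI_j=\sum_{y\in\Phi}h(y)$ for a function with $0\le h\le C$ and $\int h\le CN$. The Laplace functional of $\Phi$ gives $\mathbb Ee^{\sum_jI_j}\le e^{CN}$. So, outside an event of probability $Ce^{-cN}$, at least $cN$ of the discs contain exactly one SCBS and have $I_j\le C$.

These SCBSs are distinct, and they can be reached in distinct slots, independently and each with probability at least $c$. Therefore $\mathbb P(R_n<cN\mid X)\le Ce^{-cN}$. This gives $\mathbb E[(1+R_n)^{-p}\mid X]\le C_pN^{-p}$, and (22) follows.

*Upper bound for an independent placement.* For $0<b\le1$ we have $(1-b)^R\le e^{1-b(1+R)}\le C_p\,(b(1+R))^{-p}$. By (22), $\mathbb E(1-b)^{R_n}\le C_p(br)^{-p}$.

Fix a small $\varepsilon>0$, put $\eta=2\sqrt\varepsilon/L$, and choose
$$b_i=\begin{cases}(ri)^{-1/2},&i\le\varepsilon r,\\ (1-\eta)(\gamma/r)[\log(i_0/i)]^+,&i>\varepsilon r.\end{cases}$$
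For large $n$, this vector lies in $\mathcal B$. The miss probability has three parts.

- With $p=2\gamma$, the files $i\le\varepsilon r$ contribute at most $C\varepsilon\nu i_0$.
- For $\varepsilon r<i\le i_0$, (4) and Theorem 2 give $\mathbb E(1-b_i)^{R_n}\le e^{-b_ir}+o(1)$ uniformly in $i$. These files contribute at most $(1+o(1))\nu i_0/(1-\gamma\eta)$.
- The files $i>i_0$ contribute $(1+o(1))\nu i_0/(\gamma-1)$.

Letting $n\to\infty$ and then $\varepsilon\to0$ matches the lower bound. ∎

## References

[1] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015; arXiv:1409.7626.

[2] S. Krishnan, M. Afshang, and H. S. Dhillon, "Effect of retransmissions on optimal caching in cache-enabled small cell networks," arXiv:1606.03971, 2016.

[3] W. Wen, Y. Cui, F.-C. Zheng, S. Jin, and Y. Jiang, "Enhancing performance of random caching in large-scale heterogeneous wireless networks with random discontinuous transmission," arXiv:1802.03271, 2018.

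[4] C. Jarray and A. Giovanidis, "The effects of mobility on the hit performance of cached D2D networks," arXiv:1603.02927, 2016.

[5] D. Malak, M. Al-Shalash, and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," arXiv:1609.00419, 2016.

[6] D. Malak, M. Médard, and J. G. Andrews, "Spatial concentration of caching in wireless heterogeneous networks," arXiv:2006.11283, 2020.

[7] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, pp. 8402–8413, 2013.

[8] K. Poularakis and L. Tassiulas, "Exploiting user mobility for wireless content delivery," in *Proc. IEEE ISIT*, 2013.

[9] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002, Ch. 3.

[10] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951, pp. 353–367.

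[11] J.-F. Le Gall and J. Rosen, "The range of stable random walks," *Ann. Probab.*, vol. 19, pp. 650–705, 1991.

[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[13] M. Ji, G. Caire, and A. F. Molisch, "The throughput-outage tradeoff of wireless one-hop caching networks," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, pp. 6833–6859, 2015.

[14] C. Stone, "A local limit theorem for nonlattice multi-dimensional distribution functions," *Ann. Math. Statist.*, vol. 36, pp. 546–551, 1965.
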